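# A Short Convergence Proof for the Inexact Kleinman–Newton Method with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Benner, Heinkenschloss, Saak, and Weichelt for the inexact Kleinman–Newton method with line search. For a continuous-time algebraic Riccati equation with stabilizable and detectable data, we show that the distance of any positive semi-definite matrix from the stabilizing solution is at most a constant times the norm of its residual. The proof evaluates a scalar quadratic at three points. The convergence theorem follows directly, with no boundedness lemma and no compactness argument: if the iteration is well defined, the step sizes are bounded away from zero, and the iterates are eventually positive semi-definite, then they converge at least r-linearly to the stabilizing solution. The original theorem also assumes that the closed-loop matrices are eventually stable. This turns out to follow from the other hypotheses.

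## 1 Introduction

We consider the continuous-time algebraic Riccati equation (CARE)

$$\mathcal R(X)=C^TC+A^TX+XA-XBB^TX=0 \tag{1.1}$$

for a symmetric $X\in\mathbb R^{n\times n}$, where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times r}$, and $C\in\mathbb R^{p\times n}$, with $(A,B)$ stabilizable and $(C,A)$ detectable. Kleinman [9] solves (1.1) by a sequence of Lyapunov equations. Benner and Byers [1] add a line search, and Feitzinger et al. [4] allow inexact Lyapunov solves. Benner et al. [2] combine the two. Their main theorem [2, Thm. 10] states that, if the iteration is well defined and the step sizes are bounded away from zero, then the residuals tend to zero. If the iterates are also eventually stabilizing and positive semi-definite, they converge to the stabilizing solution $X^{(*)}$.

The substance of that theorem is the passage from residuals to iterates. In [2] this takes three steps. A lemma of Guo and Laub [7, Lem. 2.3], which extends [1, Lem. 6], shows that stabilizing matrices with bounded residuals are bounded. Compactness then gives convergent subsequences, and the uniqueness theorem for positive semi-definite solutions identifies their limits. The theorem is restated with the same hypotheses in [3, Thm. 6]. Palitta [12] points out that stability of the iterates has to be assumed there, and establishes it for a projected variant under further conditions.

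We replace all three steps by the inequality

$$\|X-X^{(*)}\|_2\le c\,\|\mathcal R(X)\|_2\qquad\text{for all }X\succeq0, \tag{1.2}$$

where $c$ depends only on $A,B,C$. Apart from the existence of $X^{(*)}$, which the statement presupposes, the proof uses one Lyapunov equation and the spectral theorem for symmetric matrices. It does not use stability of the iterates, and it yields a rate of convergence.

The closest earlier estimates are the residual bounds of Kenney, Laub, and Wette [8] (see also [14, Thm. 4.1]) and of Sun [15]. These are local: they require $X$ to be near $X^{(*)}$, or to satisfy a smallness condition involving its own closed-loop Lyapunov operator. We have not found the global bound (1.2) in the literature, but the ideas behind it have precedents. Lemma 3 below is a form of the known link between detectability and strict dissipativity; see Grüne and Guglielmi [6]. Deriving an error bound from convexity and a strictly feasible point goes back to Robinson [13]. Comparing a point of a cone with multiples of an equilibrium is familiar from Krasnosel'skii's theory of concave operators [10], and is applied to Riccati flows by Gaubert and Qu [5].

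Section 2 proves (1.2), and Section 3 deduces the convergence theorem. These two sections contain the entire proof. Section 4 is a complement on the role of the stability hypothesis.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, so that $\|M\|_2\le\|M\|_F$. For symmetric $M,N$, the relations $M\succeq N$ and $M\succ N$ mean that $M-N$ is positive semi-definite and positive definite, respectively.

## 2 The Riccati Equation

**Definition 1** *A square matrix is stable if all its eigenvalues have negative real part. The pair $(A,B)$ is stabilizable if $A-BK^T$ is stable for some $K\in\mathbb R^{n\times r}$. The pair $(C,A)$ is detectable if $A-HC$ is stable for some $H\in\mathbb R^{n\times p}$. A symmetric matrix $X$ is stabilizing if $A-BB^TX$ is stable.*

**Assumption 2** *The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.*

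Under Assumption 2, the CARE (1.1) has exactly one stabilizing solution $X^{(*)}$, and $X^{(*)}\succeq0$; see [11, Thms. 8.5.1 and 9.1.2]. This fact defines the limit in the convergence theorem. In Sections 2 and 3 we use only that $\mathcal R(X^{(*)})=0$ and $X^{(*)}\succeq0$.

Detectability supplies a negative definite matrix with a positive definite residual.

**Lemma 3** *If $(C,A)$ is detectable, there are $Q\succ0$ and $\delta>0$ such that $\mathcal R(-Q)\succeq\delta I$.*

**Proof.** Let $F=A-HC$ be stable. Then $N=\int_0^\infty e^{F^T\tau}e^{F\tau}\,d\tau\succ0$ satisfies $F^TN+NF=-I$. Substituting $A=F+HC$ and completing the square gives

$$\mathcal R(-tN)=tI+(C-tH^TN)^T(C-tH^TN)-t^2N(HH^T+BB^T)N .$$

For small $t>0$ the right-hand side is $\succeq\frac t2I$. Take $Q=tN$ and $\delta=t/2$. □

We fix such $Q$ and $\delta$, and measure the error relative to the matrix $X^{(*)}+Q$.

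**Theorem 4** *Let Assumption 2 hold and set $P=X^{(*)}+Q\succ0$. Every symmetric $X\succeq0$ satisfies*

$$\|X-X^{(*)}\|_2\le\frac{\|P\|_2}{\delta}\,\|\mathcal R(X)\|_2 . \tag{2.1}$$

**Proof.** Let $\mu$ be an eigenvalue of the symmetric matrix $P^{-1/2}(X-X^{(*)})P^{-1/2}$. It suffices to show that $\delta|\mu|\le\|\mathcal R(X)\|_2$. There is a real unit vector $v$ with

$$Xv=(X^{(*)}+\mu P)v. \tag{2.2}$$

Adding $Qv$ gives $(X+Q)v=(1+\mu)Pv$. Since $X+Q\succ0$ and $P\succ0$, we have $1+\mu>0$.

For symmetric $Y$, the number

$$v^T\mathcal R(Y)v=\|Cv\|_2^2+2(Av)^T(Yv)-\|B^TYv\|_2^2$$

depends on $Y$ only through $Yv$. Hence, by Lemma 3 and (2.2), the function $\varphi(s)=v^T\mathcal R(X^{(*)}+sP)v$ satisfies

$$\varphi(-1)=v^T\mathcal R(-Q)v\ge\delta,\qquad\varphi(0)=0,\qquad\varphi(\mu)=v^T\mathcal R(X)v .$$

It is a polynomial of degree at most two, and the coefficient of $s^2$ is $-b$, where $b=\|B^TPv\|_2^2\ge0$. Therefore $\varphi(s)=-s\big(\varphi(-1)+(1+s)b\big)$, and

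$$\|\mathcal R(X)\|_2\ge|\varphi(\mu)|=|\mu|\,\big(\varphi(-1)+(1+\mu)b\big)\ge\delta|\mu| .$$

□

Taking $\mathcal R(X)=0$ in (2.1) shows that $X^{(*)}$ is the only positive semi-definite solution. Thus the uniqueness theorem on which [2] relies is a consequence of the argument. Some restriction on $X$ is necessary, as the root $X=-1$ of the scalar equation $1-X^2=0$ shows.

## 3 The Inexact Kleinman–Newton Method with Line Search

### 3.1 The Method

We recall the iteration of [2, Alg. 1], omitting its stopping test. Let $\bar\eta\in(0,1)$, $\alpha\in(0,1-\bar\eta)$, and a symmetric stabilizing $X^{(0)}$ be given. In step $k$, set $A^{(k)}=A-BB^TX^{(k)}$, choose $\eta_k\in(0,\bar\eta]$, and find a symmetric $\widetilde X^{(k+1)}$ such that

$$(A^{(k)})^T\widetilde X^{(k+1)}+\widetilde X^{(k+1)}A^{(k)}=-C^TC-X^{(k)}BB^TX^{(k)}+L^{(k+1)}, \tag{3.1a}$$

$$\|L^{(k+1)}\|_F\le\eta_k\|\mathcal R(X^{(k)})\|_F . \tag{3.1b}$$

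The next iterate is

$$X^{(k+1)}=(1-\lambda_k)X^{(k)}+\lambda_k\widetilde X^{(k+1)}, \tag{3.2}$$

with a step size $\lambda_k>0$ for which

$$\|\mathcal R(X^{(k+1)})\|_F\le(1-\alpha\lambda_k)\|\mathcal R(X^{(k)})\|_F . \tag{3.3}$$

### 3.2 Convergence

The following theorem contains [2, Thm. 10]. It adds the rates, and in part (ii) it omits the hypothesis that $A^{(k)}$ is stable for $k\ge K_0$.

**Theorem 5** *Let Assumption 2 hold. Suppose that for every $k$ there is a symmetric $\widetilde X^{(k+1)}\succeq0$ satisfying (3.1), and let the iterates obey (3.2) and (3.3).*

*(i) If $\lambda_k\ge\lambda_{\min}>0$ for all $k$, then, with $q=e^{-\alpha\lambda_{\min}}<1$,*

$$\|\mathcal R(X^{(k)})\|_F\le q^k\|\mathcal R(X^{(0)})\|_F\to0 .$$

*(ii) If, moreover, $X^{(k)}\succeq0$ for all $k\ge K_0$, then $X^{(k)}$ converges to the unique stabilizing solution $X^{(*)}\succeq0$ of (1.1), and*

$$\|X^{(k)}-X^{(*)}\|_2\le\frac{\|P\|_2}{\delta}\,q^k\,\|\mathcal R(X^{(0)})\|_F,\qquad k\ge K_0 .$$

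**Proof.** (i) Use $1-\alpha\lambda_k\le e^{-\alpha\lambda_k}\le q$ in (3.3) and apply induction.

(ii) Apply Theorem 4 to $X=X^{(k)}$ and insert the bound from (i). □

**Remark 6** *If $X^{(0)}\succeq0$ and all $\lambda_k\le1$, then (3.2) is a convex combination of positive semi-definite matrices, as observed in [2, Rem. 4]. In this case (ii) holds with $K_0=0$ and requires nothing beyond the hypotheses of (i).*

## 4 Stability of the Iterates

The proof of the convergence theorem is complete. We now show that the omitted stability hypothesis holds automatically, and that it can also take the place of semi-definiteness. For symmetric $X,Y,N$, write $A_X=A-BB^TX$ and $\mathcal R'(X)N=A_X^TN+NA_X$. Expanding (1.1) gives

$$\mathcal R(Y)=\mathcal R(X)+\mathcal R'(X)(Y-X)-(Y-X)BB^T(Y-X). \tag{4.1}$$

**Theorem 7** *Let Assumption 2 hold. If $X\succeq0$ and $\|\mathcal R(X)\|_2<\delta$, then $X$ is stabilizing. In particular, under the hypotheses of Theorem 5(ii), $A^{(k)}$ is stable for all large $k$.*

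**Proof.** Put $M=X+Q\succ0$. By (4.1) with $Y=-Q$ and Lemma 3,

$$A_X^TM+MA_X=\mathcal R(X)-\mathcal R(-Q)-MBB^TM\prec0 .$$

If $A_Xw=\nu w$ with $w\ne0$, this gives $2\,\mathrm{Re}(\nu)\,w^HMw<0$, so $\mathrm{Re}(\nu)<0$. The last claim follows from Theorem 5(i). □

Step sizes larger than one may destroy semi-definiteness. The next result covers this case when the iterates remain stabilizing. It is a variant of the bound in [8], with closeness to $X^{(*)}$ replaced by stability. The proof is the classical comparison argument for Riccati equations; cf. [9, 11].

**Theorem 8** *Let Assumption 2 hold and let $P_*\succ0$ solve $\mathcal R'(X^{(*)})P_*=-I$. If $X$ is symmetric and stabilizing, and $\varepsilon=\|\mathcal R(X)\|_2$ satisfies $4\varepsilon\|B^TP_*\|_2^2\le1$, then*

$$-2\varepsilon P_*\preceq X-X^{(*)}\preceq\varepsilon P_* .$$

*In particular, under the hypotheses of Theorem 5(i), $X^{(k)}\to X^{(*)}$ whenever $A^{(k)}$ is stable for all large $k$.*

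**Proof.** If $F$ is stable and $F^TN+NF=M\succeq0$, then $N=-\int_0^\infty e^{F^T\tau}Me^{F\tau}\,d\tau\preceq0$. We apply this twice.

By (4.1), expanded at $X^{(*)}$,

$$\mathcal R'(X^{(*)})\big(X-X^{(*)}-\varepsilon P_*\big)\succeq\mathcal R(X)+\varepsilon I\succeq0,$$

which gives the upper bound. For $Y=X^{(*)}-2\varepsilon P_*$, the same expansion yields

$$\mathcal R(Y)=2\varepsilon I-4\varepsilon^2P_*BB^TP_*\succeq\varepsilon I\succeq\mathcal R(X).$$

Now (4.1), expanded at $X$, gives $\mathcal R'(X)(Y-X)\succeq0$, and hence $Y\preceq X$. This is the lower bound. The last claim follows from Theorem 5(i). □

## 5 Conclusions

For stabilizable and detectable data, the residual controls the error on the whole cone of positive semi-definite matrices. The convergence theorem of [2] is this inequality combined with the decrease enforced by the line search. Of the two additional hypotheses in [2, Thm. 10(ii)], eventual stability and eventual semi-definiteness, either one suffices. As in [2], the existence of the trial iterates and the lower bound on the step sizes remain assumptions, and we do not claim that the early iterates are stabilizing.

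## References

[1] P. Benner and R. Byers, *An exact line search method for solving generalized continuous-time algebraic Riccati equations*, IEEE Trans. Automat. Control, 43 (1998), pp. 101–107.

[2] P. Benner, M. Heinkenschloss, J. Saak, and H. K. Weichelt, *An inexact low-rank Newton-ADI method for large-scale algebraic Riccati equations*, Appl. Numer. Math., 108 (2016), pp. 125–142. Statement numbers refer to Max Planck Institute Magdeburg Preprint MPIMD/15-06, 2015.

[3] ——, *Efficient solution of large-scale algebraic Riccati equations associated with index-2 DAEs via the inexact low-rank Newton-ADI method*, arXiv:1804.01410, 2018.

[4] F. Feitzinger, T. Hylla, and E. W. Sachs, *Inexact Kleinman-Newton method for Riccati equations*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 272–288.

[5] S. Gaubert and Z. Qu, *The contraction rate in Thompson metric of order-preserving flows on a cone – application to generalized Riccati equations*, arXiv:1206.0448, 2012.

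[6] L. Grüne and R. Guglielmi, *On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems*, preprint, University of Bayreuth, 2019.

[7] C.-H. Guo and A. J. Laub, *On a Newton-like method for solving algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 694–698.

[8] C. Kenney, A. J. Laub, and M. Wette, *Error bounds for Newton refinement of solutions to algebraic Riccati equations*, Math. Control Signals Systems, 3 (1990), pp. 211–224.

[9] D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control, 13 (1968), pp. 114–115.

[10] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, Groningen, 1964.

[11] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, Oxford, 1995.

[12] D. Palitta, *The projected Newton-Kleinman method for the algebraic Riccati equation*, arXiv:1901.10199, 2019.

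[13] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[14] V. Simoncini, *Analysis of the rational Krylov subspace projection method for large-scale algebraic Riccati equations*, arXiv:1602.00649, 2016.

[15] J.-G. Sun, *Residual bounds of approximate solutions of the algebraic Riccati equation*, Numer. Math., 76 (1997), pp. 249–263.
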